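\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage[sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\def\vzero{\mathbf{0}}
\def\ve{\mathbf{e}}
\def\vg{\mathbf{g}}
\def\vu{\mathbf{u}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\bx{\langle\mathbf{x}\rangle}
\def\BR{\mathbb{R}}
\def\BE{\mathbb{E}}
\def\BP{\mathbb{P}}
\def\fC{\mathcal{C}}
\def\fF{\mathcal{F}}
\def\fH{\mathcal{H}}
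\def\fO{\mathcal{O}}
\def\fT{\mathcal{T}}

\title{On the Exponential Complexity of Finding Stationary Points\\ of Sums of $(L_0,L_1)$-Smooth Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the incremental first-order oracle (IFO) complexity of finding an $\epsilon$-stationary point of the average of $n\ge2$ nonconvex $(L_0,L_1)$-smooth functions with initial optimality gap $\Delta$.
Liang and Luo showed that this problem has no finite dimension-free complexity, using components whose gradients are arbitrarily far apart at the initial point.
We determine the complexity once this initial discrepancy is fixed.
Suppose that the $p$th central moment of the component gradients is at most $\sigma^p$ \emph{at the initial point only}, where $p\in(1,2]$, and that $K:=L_1\Delta/\epsilon$ exceeds a numerical constant.
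We prove that the dimension-free complexity of randomized algorithms with success probability $2/3$ is
\[
\Theta\big(N\min\{\sqrt n,N\}+\min\{n,B\}\big),
\quad\text{where}\quad
N=\Big(1+\frac{\sigma}{\epsilon}+\frac{L_0}{L_1\epsilon}\Big)2^{K}
\quad\text{and}\quad
B=\Big(\frac{2^K\sigma}{\epsilon}\Big)^{\frac p{p-1}},
\]
with constants that depend only on $p$.
In particular, two $(0,L_1)$-smooth functions with the same initial gradient require $\Theta(2^{L_1\Delta/\epsilon})$ oracle calls, whereas $\fO(L_1\Delta/\epsilon)$ calls suffice for one.
We also consider two components with bounded initial gradients that satisfy $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$ for a positive, continuous, nondecreasing function $\ell$. Their complexity is finite at every accuracy if and only if $\int^\infty\mathrm du/\ell(u)=\infty$.
\end{abstract}

\section{Introduction}

The curvature of neural network losses has been observed to scale with the gradient norm \citep{zhang2020gradient}, and these losses are averages over data points or devices. We therefore consider the nonconvex problem
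\begin{equation}\label{eq:problem}
\min_{\vx\in\BR^d} f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
in which every component is $(L_0,L_1)$-smooth with $L_0\ge0$ and $L_1>0$. This means that
\begin{equation}\label{eq:l0l1}
\Norm{\nabla f_i(\vx)-\nabla f_i(\vx')}\le\big(L_0+L_1\Norm{\nabla f_i(\vx)}\big)\Norm{\vx-\vx'}
\qquad\text{whenever }\Norm{\vx-\vx'}\le1/L_1 .
\end{equation}
The algorithm starts at the origin, where
\begin{equation}\label{eq:gap}
f(\vzero)-\inf_{\vx\in\BR^d}f(\vx)\le\Delta ,
\end{equation}
and it has to return an $\epsilon$-stationary point, that is, a point $\hat\vx$ with $\Norm{\nabla f(\hat\vx)}\le\epsilon$.

For $n=1$, the problem is solved with $\fO(L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})$ gradients, and \citet{liang2026} proved that this is optimal when $L_0>0$.
Condition \eqref{eq:l0l1} is not preserved by sums \citep[Proposition~3]{luo2026}.
For $n\ge2$, \citet[Section~6]{liang2026} showed that \eqref{eq:l0l1} and \eqref{eq:gap} give no finite dimension-free bound on the number of incremental first-order oracle (IFO) calls.
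They add cancelling linear terms of slope at least $L/L_1$ to copies of an $L$-smooth function and let $L\to\infty$.
The parameter that makes this example hard is visible at the initial point, since the vectors $\nabla f_i(\vzero)$ are at distance at least $L/L_1$ from their mean.
The example thus leaves open whether the problem is tractable when
\begin{equation}\label{eq:initial}
\frac1n\sum_{i=1}^n\Norm{\nabla f_i(\vzero)-\nabla f(\vzero)}^p\le\sigma^p
\end{equation}
for a moderate $\sigma\ge0$, where $p\in(1,2]$.
Unlike the usual bounds on noise or heterogeneity, condition \eqref{eq:initial} concerns a single point. Every finite sum satisfies it for some $\sigma$, and one pass over the components computes that $\sigma$.

In this paper, we determine the complexity under \eqref{eq:l0l1}--\eqref{eq:initial}. It is finite, but exponential in $1/\epsilon$. Let
\begin{equation}\label{eq:KMNB}
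K:=\frac{L_1\Delta}{\epsilon},\qquad
M:=1+\frac\sigma\epsilon+\frac{L_0}{L_1\epsilon},\qquad
N:=2^KM,\qquad
B:=\left(\frac{2^K\sigma}{\epsilon}\right)^{\frac p{p-1}} .
\end{equation}
For $n\ge2$ and $K$ above a numerical constant, we show that
\begin{equation}\label{eq:main}
\Theta\big(N\min\{\sqrt n,N\}+\min\{n,B\}\big)
\end{equation}
IFO calls are necessary and sufficient for a randomized algorithm to succeed with probability $2/3$ in every dimension. The hidden constants depend only on $p$, and none of them is in the exponent.
For $n=2$ and $L_0=\sigma=0$, the complexity is $\Theta(2^{L_1\Delta/\epsilon})$.

The exponent has a simple explanation. A path along which $f$ decreases at rate $\epsilon$ has length at most $\Delta/\epsilon=K/L_1$. The curvature bound $L_0+L_1\Norm{\nabla f_i}$ can double over each piece of length $1/L_1$, while the component gradients cancel in the average.
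For the lower bound, we place an arbitrary smooth problem at the end of such a path. The main step is to make that problem vanish on a half-space without creating new stationary points.
For the upper bound, losing a constant fraction of the descent rate would already change the exponent. We use a variance-reduced method whose tolerance starts exponentially small and is relaxed as the curvature grows.
The same construction also identifies the growth conditions on the Hessian for which the complexity of two components remains infinite after their initial gradients are bounded.

\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the notation and the oracle model.
Section~\ref{sec:construction} builds the hard components, and Section~\ref{sec:lower} derives the lower bound.
Section~\ref{sec:upper} gives the matching algorithm and reviews related work.
Section~\ref{sec:ell} treats general growth of the curvature, and Section~\ref{sec:conclusion} concludes.
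The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

This section sets up the model in which both bounds are proved.

\subsection{Notations}

Norms are Euclidean for vectors and spectral for matrices. We write
\[
\bx:=\sqrt{1+\Norm{\vx}^2},\qquad z_\pm:=\max\{\pm z,0\},\qquad \kappa:=\ln2,\qquad r:=\frac p{p-1}.
\]
A numerical constant is one that depends on no parameter, including the dimension.
We fix a nonincreasing $C^\infty$ function $\chi:\BR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

For a number $L$, a function is $L$-smooth if its gradient is $L$-Lipschitz.
For a continuous nondecreasing function $\ell:[0,\infty)\to[0,\infty)$, we call $g$ \emph{$\ell$-smooth} \citep{li2023} if $\nabla g$ is locally Lipschitz and $\Norm{\nabla^2g}\le\ell(\Norm{\nabla g})$ almost everywhere.
All bounds on second derivatives below are meant almost everywhere.
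The Lipschitz constant of $\nabla g$ on a ball is the essential supremum of $\Norm{\nabla^2g}$ there. Hence, on every line parametrized by arc length, the derivative of the gradient of an $\ell$-smooth function has norm at most $\ell(\Norm{\nabla g})$ almost everywhere.

\subsection{Problem Setting}

\paragraph{The function class}
The class $\fF(L_0,L_1,\Delta,\sigma,p,n)$ consists of all tuples $(f_1,\dots,f_n)$ of differentiable functions, in any finite dimension, that satisfy \eqref{eq:l0l1}, \eqref{eq:gap} and \eqref{eq:initial}. Its union over $\sigma$ is the finite-sum class of \citet{liang2026}. As in that class, the individual components need not be convex or bounded below.

\paragraph{The oracle class}
An IFO call specifies $(i,\vx)$ and returns $(f_i(\vx),\nabla f_i(\vx))$. Our algorithms use only the gradients.

\paragraph{The algorithm class}
The indices, the query points and the output are arbitrary measurable functions of a random seed and the earlier responses. The algorithm knows the parameters of the class.

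\paragraph{Complexity measures}
We denote by $\fT_\epsilon$ the smallest $T$ for which some algorithm makes at most $T$ calls and satisfies $\BP(\Norm{\nabla f(\hat\vx)}\le\epsilon)\ge2/3$ on every instance of the class.

\paragraph{Normalization}
Replacing $f_i$ by $(L_1/\epsilon)f_i(\cdot/L_1)$ changes the parameters $(L_0,L_1,\Delta,\sigma,\epsilon)$ to $(L_0/(L_1\epsilon),1,K,\sigma/\epsilon,1)$. It preserves $\fT_\epsilon$ and the quantities in \eqref{eq:KMNB}. The constructions, the algorithm and the proofs for Sections~\ref{sec:construction}--\ref{sec:upper} therefore use the units
\begin{equation}\label{eq:units}
L_1=\epsilon=1,\qquad\Delta=K,\qquad M=1+\sigma+L_0 .
\end{equation}
The base $2$ comes from the following version of a standard Gr\"onwall argument \citep{zhang2020improved}.

\begin{lemma}\label{lem:gronwall}
Let $\ell_\star(u):=\kappa(L_0+u)$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
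\item Every $\ell_\star$-smooth function is $(L_0,1)$-smooth.
\item If $g$ is $(L_0,1)$-smooth, $j$ is a positive integer and $\Norm\vx\le j$, then $L_0+\Norm{\nabla g(\vx)}\le2^j(L_0+\Norm{\nabla g(\vzero)})$.
\end{enumerate}
\end{lemma}

\section{Construction for Individually $(L_0,L_1)$-Smooth Functions}\label{sec:construction}

The input of our construction is an ordinary smooth finite sum. Let $\fH(n,d)$ be the set of tuples $(h_1,\dots,h_n)$ of $1$-smooth functions on $\BR^d$, with average $h$, such that
\[
h_i(\vzero)=0,\qquad\nabla h_i(\vzero)=\nabla h(\vzero),\qquad\text{and}\qquad\inf h\ge-1 .
\]
We add one coordinate and write $\vx=(\vy,z)\in\BR^d\times\BR$.

We first confine the input to the vicinity of a cone. Let $\rho(\vx)$ be the distance from $\vx$ to $\fC:=\{(\vy,z):z\ge\Norm\vy\}$, and define
\[
\theta(\vx):=\chi\left(\frac{10\rho(\vx)}{\bx}\right),\qquad
Q(\vx):=\chi\left(\frac{3\rho(\vx)}{\Norm\vx}\right)\frac{\rho(\vx)^2}{2},\qquad
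\Phi(\vx):=\int_0^{\rho(\vx)}s\chi(s)\,\mathrm ds,
\]
with $Q(\vzero):=0$. For constants $A,A'>0$, we set
\begin{equation}\label{eq:H}
H_i(\vx):=\theta(\vx)h_i(\vy)+A\big(Q(\vx)+A'\Phi(\vx)\big)\qquad\text{and}\qquad H:=\frac1n\sum_{i=1}^nH_i .
\end{equation}

\begin{lemma}\label{lem:local}
There are numerical constants $A,A'>0$ and $\Gamma\ge1$ such that the following statements hold for every input in $\fH(n,d)$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item Each $H_i$ is $\Gamma$-smooth, and $\inf H\ge-1$.
\item On the half-space $z\le-3$, all $H_i$ equal the same constant, which is at most $\Gamma-1$.
\item Every $\vx=(\vy,z)$ satisfies at least one of the conditions
\[
\text{(i)}~~\Norm{\nabla h(\vy)}\le3\Norm{\nabla H(\vx)},
\qquad\qquad
\text{(ii)}~~\Norm\vx>1/5~\text{ and }~\inner{\vx}{\nabla H(\vx)}\ge0 .
\]
\end{enumerate}
\end{lemma}

We next move the apex of the cone far from the origin and add a radial slope slightly larger than the target accuracy $1$. This slope excludes all points of type (ii). Given $z_0\ge0$ and $\tau,\lambda>0$, let
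\[
\vx_\star:=(\vzero,z_0+\tau),\qquad \delta:=2\sqrt{\tau/\lambda},\qquad\beta:=1+\frac{\tau}{z_0+\tau}\in(1,2].
\]
Let $U$ be the Huber function with $U(\vx)=\Norm\vx$ for $\Norm\vx\ge\delta/5$ and $U(\vx)=5\Norm\vx^2/(2\delta)+\delta/10$ otherwise. We define
\begin{equation}\label{eq:F}
F_i(\vx):=\frac\tau\Gamma H_i\left(\frac{\vx-\vx_\star}{\delta}\right)+\beta U(\vx-\vx_\star)\qquad\text{and}\qquad F:=\frac1n\sum_{i=1}^nF_i .
\end{equation}

\begin{lemma}\label{lem:funnel}
If $\lambda\tau\ge400$, then the functions in \eqref{eq:F} have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item On $z\le z_0$, all $F_i$ coincide and satisfy $\Norm{\nabla F_i}=\beta$, $\partial_zF_i<0$ and $\Norm{\nabla^2F_i}\le2/\tau$.
\item Each $F_i$ is $(\lambda/2)$-smooth, and $\Norm{\nabla F_i(\vx)}\le2+\lambda(z-z_0)_+/2$.
\item For $z\le0$, we have $F(\vzero,z)-\inf F\le z_0+3\tau+2|z|$.
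\item If $\Norm{\nabla F(\vy,z)}\le1$, then $\Norm{\nabla h(\vy/\delta)}\le18\Gamma/\sqrt{\lambda\tau}$.
\end{enumerate}
\end{lemma}

The large curvature $\lambda$ now occurs only beyond $z=z_0$. We make it admissible by adding terms with large gradients that cancel in the average. This cancellation is the device of \citet[Section~6]{liang2026}, with their constant slope replaced by a growing one.
Take a nondecreasing Lipschitz function $v:(-\infty,z_0]\to[0,\infty)$, and let
\begin{equation}\label{eq:w}
v(z):=v(z_0)+\frac\lambda2(z-z_0)\quad\text{for }z>z_0,\qquad\qquad w(z):=\int_0^zv(s)\,\mathrm ds .
\end{equation}

\begin{lemma}\label{lem:tilt}
If $\lambda\tau\ge400$ and $|s|\ge1$, then $g(\vx):=F_i(\vx)+sw(z)$ satisfies
\begin{alignat*}{3}
\Norm{\nabla^2g(\vx)}&\le|s|v'(z)+2/\tau,&\qquad|\partial_zg(\vx)|&\ge|s|v(z)-2&\qquad&\text{for }z\le z_0,\\
\Norm{\nabla^2g(\vx)}&\le|s|\lambda,&|\partial_zg(\vx)|&\ge|s|v(z_0)-2&&\text{for }z\ge z_0 .
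\end{alignat*}
\end{lemma}

Choosing $z_0=K-\fO(1)$ and letting $v$ grow like $2^zM$ gives $\lambda=\Theta(N)$. When $L_0$ and $\sigma$ are both small, a further modification makes the component gradients agree at the initial point. We arrive at the following reduction.

\begin{lemma}\label{lem:reduction}
There are numerical constants $K_1,C_1>0$ with the following property. In the units \eqref{eq:units}, let $n\ge2$, $L_0,\sigma\ge0$ and $K\ge K_1$. Every input in $\fH(n,d)$ can be transformed into $(f_1,\dots,f_n)\in\fF(L_0,1,K,\sigma,p,n)$ on $\BR^{d+1}$ such that
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item each $f_i$ is $\ell_\star$-smooth;
\item an IFO call to $f_i$ can be answered with one IFO call to $h_i$;
\item a linear map that does not depend on the input sends every $1$-stationary point of $f$ to a $(C_1/\sqrt N)$-stationary point of $h$.
\end{enumerate}
\end{lemma}

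\section{The Lower Complexity Bound}\label{sec:lower}

We apply the reduction to two known lower bounds. Both concern arbitrary randomized algorithms with access to values and gradients, and both take the worst case over finite dimensions.

\begin{lemma}\label{lem:known}
There are numerical constants $c_0,n_0,p_0>0$ such that the following statements hold for $0<\gamma\le c_0$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item \textup{\citep[Theorem~2]{carmon2020}} Finding, with probability $2/3$, a $\gamma$-stationary point of a $1$-smooth function with initial gap at most $1$ requires $\Omega(\gamma^{-2})$ calls.
\item \textup{\citep[Theorem~3.1]{peng2026}} Let $m\ge n_0$. Finding, with probability $1-p_0/2$, a $\gamma$-stationary point of an average of $m$ individually $1$-smooth functions with initial gap at most $1$ requires $\Omega(m+\sqrt m\,\gamma^{-2})$ IFO calls.
\end{enumerate}
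\end{lemma}

These bounds carry over to the inputs of our construction.

\begin{lemma}\label{lem:base}
There is a numerical constant $\gamma_0>0$ such that, for $n\ge1$ and $0<\gamma\le\gamma_0$, finding a $\gamma$-stationary point with probability $2/3$ on $\bigcup_d\fH(n,d)$ requires $\Omega(\gamma^{-2}\min\{\sqrt n,\gamma^{-2}\})$ IFO calls.
\end{lemma}

The second term of \eqref{eq:main} has a different cause. A rare component can be negligible at the origin and still determine where the stationary points lie.

\begin{lemma}\label{lem:rare}
In the units \eqref{eq:units}, let $K\ge3$ and $B':=200^{-r}B$, and suppose that $\min\{n,B'\}\ge2^{K+1}$. Then $\fT_\epsilon\ge\min\{n,B'\}/12$. The hard instances are one-dimensional and have $\ell_\star$-smooth components.
\end{lemma}

Together, these lemmas give the lower bound.

\begin{theorem}\label{thm:lower}
There is a numerical constant $K_0$ such that, for all $n\ge2$, $p\in(1,2]$, $L_0,\sigma\ge0$ and $L_1,\Delta,\epsilon>0$ with $L_1\Delta/\epsilon\ge K_0$, we have
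\[
\fT_\epsilon=\Omega\big(N\min\{\sqrt n,N\}+\min\{n,B\}\big).
\]
The hidden constant depends only on $p$.
\end{theorem}

Letting $\sigma\to\infty$ recovers the impossibility result of \citet{liang2026} in this range of $\epsilon$. At the other extreme, the bound is still $\Omega(2^{L_1\Delta/\epsilon})$ when $L_0=\sigma=0$ and $n=2$. Lemma~\ref{lem:known}(b) is needed only for the factor $\min\{\sqrt n,N\}$.

\begin{remark}
The reduction adds only one coordinate, so lower bounds in fixed dimension transfer as well, by taking $h_1=\dots=h_n$.
\citet[Theorem~3.2]{hollender2023} show that deterministic algorithms need $\Omega(1/\gamma)$ calls for $1$-smooth functions $\BR^2\to[-1,1]$. Under the assumptions of Theorem~\ref{thm:lower}, deterministic algorithms therefore need $\Omega(\sqrt N)$ calls already in $\BR^3$.
Likewise, the recent $\Omega(\gamma^{-2})$ bound for randomized algorithms in $\BR^7$ \citep{dimseven} gives $\Omega(N)$ in $\BR^8$.
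\end{remark}

\begin{remark}
The exponent persists under the criterion $\BE\Norm{\nabla f(\hat\vx)}\le\epsilon$.
By Markov's inequality, such an output is $(1+1/K)\epsilon$-stationary with probability at least $1/(K+1)$. Taking $\lceil2(K+1)\rceil$ runs and checking each output with $n$ calls raises this probability above $2/3$. The change of accuracy lowers $K$ by at most $1$. Hence, for $K\ge K_0+1$, a budget $T$ under this criterion satisfies $K(T+n)=\Omega(N\min\{\sqrt n,N\}+\min\{n,B\})$.
\end{remark}

\section{Sharp Analysis for IFO Methods}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight.

\subsection{Staged Normalized Descent with Variance Reduction}

Algorithm~\ref{alg:main} uses the recursive estimator of SARAH and SPIDER \citep{nguyen2017,fang2018} with normalized steps. It is stated in the units \eqref{eq:units}.
Each stage covers a path of length one, so Lemma~\ref{lem:gronwall}(b) bounds the curvature met in stage $j$.
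In that stage, the gradient is tracked to accuracy $\eta_j$. The tolerances $\eta_j$ are summable, which limits the total loss of descent to a constant. They also grow more slowly than the curvature, so the last stages dominate the cost.

Given an estimate $\vg_0$ of $\nabla f(\vzero)$, the schedule is
\begin{equation}\label{eq:schedule}
W:=M+\Norm{\vg_0},\quad
J:=\left\lceil K-\log_2\frac WM\right\rceil+31,\quad
\eta_j:=2^{\frac{j-J}2-1},\quad
m_j:=\left\lceil\frac{2^jW}{\eta_j}\right\rceil,\quad
S:=\sum_{j=1}^Jm_j .
\end{equation}
We have not optimized the constants. With
\[
\zeta_i:=\Norm{\nabla f_i(\vzero)-\nabla f(\vzero)}\qquad\text{and}\qquad\omega_i:=1+L_0+\Norm{\vg_0}+\zeta_i,
\]
there are two choices for $\vg_0$, the sampling distribution $\pi$ and the batch size $b$.
\begin{itemize}[leftmargin=0.65cm]
\item \textbf{Option I.} Compute $\vg_0=\nabla f(\vzero)$ by a full pass. Set $\pi_i=\omega_i/\sum_k\omega_k$ and $b=\lceil\sqrt n\rceil$.
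\item \textbf{Option II.} Let $\vg_0$ be the average of $\nabla f_i(\vzero)$ over $b_0=1+\lceil(2^{K+24}\sigma)^r\rceil$ independent uniform indices. Set $\pi_i=1/n$ and $b=90S+\lceil(120S\sigma/W)^r/S\rceil$.
\end{itemize}

\begin{algorithm}[t]
\caption{Staged Normalized SPIDER}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $L_0$, $\sigma$, $p$, $K$, and Option I or II
\STATE Set $\vx_0=\vzero$ and $t=0$. Compute $\vg_0$ and the schedule \eqref{eq:schedule}. If $J<1$, {\bfseries return} $\vzero$.
\FOR{$j=1$ {\bfseries to} $J$}
\FOR{$m_j$ iterations}
\STATE Option I: if $b$ divides $t$ or $\Norm{\vg_t}\le1-\eta_j$, reset $\vg_t=\nabla f(\vx_t)$, and then {\bfseries return} $\vx_t$ if $\Norm{\vg_t}\le1$
\STATE Option II: if $\Norm{\vg_t}\le1-\eta_j$, {\bfseries return} $\vx_t$
\STATE $\vx_{t+1}=\vx_t-\vg_t/(m_j\Norm{\vg_t})$
\STATE Draw $i_1,\dots,i_b$ independently from $\pi$
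\STATE $\displaystyle\vg_{t+1}=\vg_t+\frac1b\sum_{k=1}^b\frac{\nabla f_{i_k}(\vx_{t+1})-\nabla f_{i_k}(\vx_t)}{n\pi_{i_k}}$, \quad $t\leftarrow t+1$
\ENDFOR
\ENDFOR
\STATE {\bfseries return} $\vzero$
\end{algorithmic}
\end{algorithm}

\subsection{The Optimal Upper Complexity Bound}

\begin{theorem}\label{thm:upper}
Let $n\ge1$, $p\in(1,2]$, $L_0,\sigma\ge0$ and $L_1,\Delta,\epsilon>0$. On every instance in $\fF(L_0,L_1,\Delta,\sigma,p,n)$, Algorithm~\ref{alg:main} returns an $\epsilon$-stationary point with probability at least $2/3$
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item within $\fO(n+\sqrt nN)$ IFO calls under Option I, with a numerical constant;
\item within $\fO(N^2+B)$ IFO calls under Option II, with a constant that depends only on $p$.
\end{enumerate}
\end{theorem}

Using the cheaper option matches the lower bound. The result also transfers to the Hessian form of $(L_0,L_1)$-smoothness.

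\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, the complexity $\fT_\epsilon$ has the order \eqref{eq:main}. If \eqref{eq:l0l1} is replaced by $\ell$-smoothness with $\ell(u)=L_0+L_1u$, the same statement holds with $\mathrm e^K$ in place of $2^K$ in \eqref{eq:KMNB}.
\end{corollary}

For fixed $n\ge2$ and fixed class parameters, we have $\log_2\fT_\epsilon=L_1\Delta/\epsilon+\fO(\log(1/\epsilon))$ as $\epsilon\to0$. The best accuracy that can be guaranteed with $T$ calls is therefore
\[
(1+o(1))\,\frac{L_1\Delta}{\log_2T}\qquad\text{as }T\to\infty .
\]
The leading term does not depend on $n$, $L_0$ or $\sigma$.

\begin{remark}
The analysis of Option I uses \eqref{eq:initial} only through $\frac1n\sum_i\zeta_i\le\sigma$, so the method can compute a valid $\sigma$ in its first pass. It thus solves every instance of the class of \citet{liang2026}, with a dimension-free budget that is known after $n$ calls.
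\end{remark}

\begin{remark}
Option II draws independent samples and evaluates each at no more than two points. Its proof applies unchanged to $f=\BE_Z[f_Z]$ with $\nabla f=\BE_Z[\nabla f_Z]$, when each $f_Z$ satisfies \eqref{eq:l0l1} and the average in \eqref{eq:initial} is an expectation. Finite sums with $n\ge N^2+B$ are a special case, so this two-point stochastic problem has complexity $\Theta(N^2+B)$ for $K\ge K_0$.
\end{remark}

\subsection{Related Work}

\begin{table}[t]
\centering
\caption{Dimension-free complexity of finding an $\epsilon$-stationary point of an average of $n$ individually $(L_0,L_1)$-smooth functions, for sufficiently small $\epsilon$. The quantities $N$ and $B$ are defined in \eqref{eq:KMNB}.}\label{table}
\vskip0.2cm
\begin{tabular}{lll}
\toprule
Settings & Oracle Complexity & Reference\\
\midrule
$n=1$, $L_0>0$ & $\Theta(L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})$ & \citet{liang2026}\\ \addlinespace
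$n\ge n_0$, $L_1=0$ & $\Theta(n+\sqrt nL_0\Delta\epsilon^{-2})$ & \citet{fang2018,peng2026}\\ \addlinespace
$n\ge2$, $L_0,L_1>0$, $\sigma=\infty$ & $+\infty$ & \citet{liang2026}\\
\midrule
$n=2$, $L_1>0$, $L_0=\sigma=0$ & $\Theta(2^{L_1\Delta/\epsilon})$ & Corollary~\ref{cor:tight}\\ \addlinespace
$n\ge2$, $L_1>0$, $\sigma<\infty$ & $\Theta(N\min\{\sqrt n,N\}+\min\{n,B\})$ & Corollary~\ref{cor:tight}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{table} lists the closest results.
The known polynomial guarantees for sums of generalized smooth functions use global information about the components. Some control the curvature or the gradients of the components by the full gradient at every point \citep{reisizadeh2023,chen2023,luo2026}. Others depend on the infima of the components \citep{khirirat2024}. For convex components of the latter kind, \citet{rudomanov2026} give upper and lower bounds that agree up to logarithmic factors.
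Theorem~\ref{thm:lower} shows that, in the nonconvex case, a bound on the initial heterogeneity cannot replace such assumptions.

Exponential factors have appeared before under $(L_0,L_1)$-smoothness. For a single convex function, sharper analyses remove them from the rates of several methods \citep{gorbunov2025}. \citet{hubler2024} prove an exponential dependence on $L_1$ for a family of parameter-agnostic normalized methods. Our factor applies to all randomized algorithms, including those that know every parameter.

Several of our tools are borrowed. Sampling in proportion to smoothness constants is standard in variance reduction \citep{horvath2019}. Lemma~\ref{lem:rare} adapts the classical argument of hiding the answer in a rare response \citep{nemirovski1983}. Noise that grows with the distance from the initial point is known to worsen the polynomial rate in $\epsilon$ \citep{fazla2026}, and our construction exploits a long descent path in the same spirit.

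\section{On Hardness of Individual $\ell$-Smoothness}\label{sec:ell}

We finally ask for which growth conditions the complexity stays infinite after the initial gradients are bounded.
Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Denote by $\fT_\epsilon(\ell,G,\Delta)$ the complexity over all pairs $(f_1,f_2)$ of $\ell$-smooth functions that satisfy \eqref{eq:gap} and $\max_i\Norm{\nabla f_i(\vzero)}\le G$.

Let $u_G$ be the solution of $u'=\ell(u)$ with $u(0)=G$. It exists up to the time $s_G:=\int_G^\infty\mathrm du/\ell(u)\in(0,\infty]$. We define
\[
\lambda_G(s):=\begin{cases}\ell(u_G(s)),&0\le s<s_G,\\+\infty,&s\ge s_G.\end{cases}
\]

\begin{theorem}\label{thm:ell}
For all $G,\Delta,\epsilon>0$, we have
\[
\fT_\epsilon(\ell,G,\Delta)\le2+\frac{4\Delta}{\epsilon^2}\,\lambda_G\!\left(\frac{2\Delta}{\epsilon}\right).
\]
There is a numerical constant $c>0$ such that, if $\epsilon\le c\min\{G,\sqrt{\ell(G/2)\Delta}\}$, then
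\[
\fT_\epsilon(\ell,G,\Delta)\ge\frac{c\Delta}{\epsilon^2}\,\lambda_{G/2}\!\left(\frac{\Delta}{4\epsilon}\right).
\]
In particular, for fixed $G,\Delta>0$, the complexity is finite for every $\epsilon>0$ if and only if $\int_1^\infty\mathrm du/\ell(u)=\infty$.
\end{theorem}

This is Osgood's criterion for the global existence of solutions of $u'=\ell(u)$.
As an example, take $\ell(u)=L_0+L_1u^\alpha$ and fix $L_0,L_1,G,\Delta>0$. For $\alpha<1$ we have $u_G(s)=\Theta(s^{1/(1-\alpha)})$ as $s\to\infty$. For all sufficiently small $\epsilon$, Theorem~\ref{thm:ell} then gives
\[
\fT_\epsilon(\ell,G,\Delta)=
\begin{cases}
\Theta\big(\epsilon^{-2-\frac{\alpha}{1-\alpha}}\big),&0\le\alpha<1,\\
\exp(\Theta(1/\epsilon)),&\alpha=1,\\
+\infty,&\alpha>1.
\end{cases}
\]
A single $\ell$-smooth function admits the rate $\fO(\epsilon^{-2})$ for every $\alpha<2$ \citep{li2023}. For two functions, every $\alpha>0$ worsens that rate, and $(L_0,L_1)$-smoothness is the largest power with finite complexity.

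\section{Conclusion}\label{sec:conclusion}

We determined the IFO complexity of individually $(L_0,L_1)$-smooth sums with $n\ge2$ in terms of their heterogeneity at the initial point, for $L_1\Delta/\epsilon$ above a numerical constant. A second component changes the dependence on $L_1\Delta/\epsilon$ from linear to exponential, even when the initial gradients agree. For general growth of the curvature, finiteness for two components is decided by Osgood's criterion.
Our exponential bound for two components needs dimension at least three, and we leave the planar case open.

\appendix

\section{The Proofs for Results in Sections \ref{sec:prelim} and \ref{sec:construction}}

\subsection{The Proof of Lemma \ref{lem:gronwall}}
\begin{proof}
For (a), let $g$ be $\ell_\star$-smooth and let $\vu$ be a unit vector. Put $a:=L_0+\Norm{\nabla g(\vx)}$ and $\phi(t):=\Norm{\nabla g(\vx+t\vu)-\nabla g(\vx)}$. Then $\phi(0)=0$ and $\phi'\le\kappa(a+\phi)$ almost everywhere, so $\phi(t)\le a(2^t-1)$. By convexity, $2^t-1\le t$ on $[0,1]$.

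For (b), inequality \eqref{eq:l0l1} gives $L_0+\Norm{\nabla g(\vx')}\le2(L_0+\Norm{\nabla g(\vx)})$ when $\Norm{\vx-\vx'}\le1$. We apply this to $j$ equal pieces of the segment from $\vzero$ to $\vx$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:local}}
\begin{proof}
We first collect the estimates that are needed.

\paragraph{The distance to the cone.}
The polar cone of $\fC$ is $-\fC$. By Moreau's decomposition, $\nabla(\rho^2/2)$ is the projection onto $-\fC$, which is $1$-Lipschitz. Outside $\fC$, the vector $\nabla\rho$ is thus a unit vector in $-\fC$, and $\nabla^2(\rho^2/2)=\rho\nabla^2\rho+\nabla\rho\nabla\rho^\top$. Since $\rho$ is also positively homogeneous, outside $\fC$ we have
\begin{equation}\label{eq:rho}
\Norm{\nabla\rho}=1,\qquad\partial_z\rho\le-\frac1{\sqrt2},\qquad\Norm{\nabla^2\rho}\le\frac2\rho,\qquad\inner\vx{\nabla\rho}=\rho\le\Norm\vx .
\end{equation}
The function $(\Norm\vy-z)/\sqrt2$ is $1$-Lipschitz and nonpositive on $\fC$, so it is at most $\rho$. In particular,
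\begin{equation}\label{eq:rho-lower}
\rho(\vx)\ge\Norm\vx/\sqrt2\qquad\text{for }z\le0 .
\end{equation}

\paragraph{Derivative bounds.}
Since $h$ is $1$-smooth with initial gap at most $1$, we have $\Norm{\nabla h(\vzero)}\le\sqrt2$. Hence
\begin{equation}\label{eq:h-growth}
\Norm{\nabla h_i(\vy)}\le\sqrt2+\Norm\vy\le2\bx\qquad\text{and}\qquad|h_i(\vy)|\le\sqrt2\Norm\vy+\tfrac12\Norm\vy^2\le\bx^2 .
\end{equation}
The derivatives of $\theta$ vanish unless $\rho\ge\bx/10$. By \eqref{eq:rho} and the chain rule, $\Norm{\nabla^k\theta}=\fO(\bx^{-k})$ for $k=1,2$.
Similarly, the derivatives of $\chi(3\rho/\Norm\vx)$ vanish unless $\rho\ge\Norm\vx/3$, and its $k$th derivative is $\fO(\Norm\vx^{-k})$ for $k=1,2$.
Finally, $\nabla\Phi=\chi(\rho)\nabla(\rho^2/2)$, and $\chi'(\rho)=0$ for $\rho\ge2$.
All these constants depend only on $\chi$. The product rule gives a numerical constant $C\ge1$ such that
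\begin{equation}\label{eq:derivative-bounds}
\Norm{\nabla(\theta h_i)}\le C\bx,\qquad\Norm{\nabla Q}\le C\rho,\qquad
\max\big\{\Norm{\nabla^2(\theta h_i)},\Norm{\nabla^2Q},\Norm{\nabla^2\Phi}\big\}\le C .
\end{equation}
The gradients of $\theta h_i$ and $\Phi$ are locally Lipschitz. The gradient of $Q$ is locally Lipschitz away from the origin and continuous at the origin. Thus all three functions are $C$-smooth. We set
\[
A':=10C,\qquad A:=10(C+1),\qquad P:=Q+A'\Phi .
\]

\paragraph{The proof of statements (a) and (b).}
Each $H_i$ is $C(1+A+AA')$-smooth. We have $H\ge-1$ because $0\le\theta\le1$, $h\ge-1$ and $P\ge0$.
For $z\le-3$, inequality \eqref{eq:rho-lower} gives $\rho>2$, $3\rho/\Norm\vx>2$ and $10\rho/\bx\ge5$. There we have $\theta=Q=0$ and $H_i=AA'\int_0^2s\chi(s)\,\mathrm ds\le2AA'$.
Both statements hold with $\Gamma:=\max\{C(1+A+AA'),\,2AA'+1\}$.

\paragraph{The proof of statement (c).}
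We claim that
\begin{equation}\label{eq:P}
\Norm{\nabla P}\ge\rho\qquad\text{and}\qquad|\partial_zP|\ge\tfrac12\Norm{\nabla P}\qquad\text{whenever }\rho\le\bx/5 .
\end{equation}
If $\rho=0$, then $\nabla P=\vzero$.
If $0<\rho\le1$, then $\nabla P=10C\rho\nabla\rho+\nabla Q$. By \eqref{eq:rho} and \eqref{eq:derivative-bounds},
\[
9C\rho\le\Norm{\nabla P}\le11C\rho\qquad\text{and}\qquad|\partial_zP|\ge(10/\sqrt2-1)C\rho\ge6C\rho .
\]
If $\rho>1$, then $\Norm\vx>1$, and so $\rho\le\sqrt2\Norm\vx/5<\Norm\vx/3$. Thus $Q=\rho^2/2$ near $\vx$, and $\nabla P=(1+A'\chi(\rho))\rho\nabla\rho$. The claim follows from \eqref{eq:rho} in this case as well.

We now distinguish three regions.
\begin{enumerate}[leftmargin=0.65cm]
\item If $\rho\le\bx/10$, then $\theta=1$ and $\nabla\theta=\vzero$, so $\nabla H=(\nabla h(\vy),0)+A\nabla P$. By \eqref{eq:P}, we have $A\Norm{\nabla P}\le2|\partial_zH|\le2\Norm{\nabla H}$. The triangle inequality gives (i).
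\item If $\bx/10<\rho\le\bx/5$, then $\Norm{\nabla H}\ge A\rho-C\bx\ge\bx$ by \eqref{eq:derivative-bounds} and \eqref{eq:P}. Together with \eqref{eq:h-growth}, this gives (i).
\item If $\rho>\bx/5$, then $\Norm\vx>1/5$ and $H=AP$ near $\vx$. As $Q$ is positively homogeneous of degree two, $\inner\vx{\nabla P}=2Q+A'\chi(\rho)\rho^2\ge0$. This gives (ii).\qedhere
\end{enumerate}
\end{proof}

\subsection{The Proof of Lemma \ref{lem:funnel}}
\begin{proof}
The function $U$ is nonnegative, $1$-Lipschitz and $(5/\delta)$-smooth. Moreover, $\tau/\delta=\sqrt{\lambda\tau}/2\ge10$.

\paragraph{The proof of statement (a).}
For $z\le z_0$, the last coordinate of $(\vx-\vx_\star)/\delta$ is at most $-10$. By Lemma~\ref{lem:local}(b), $F_i(\vx)$ is then a common constant plus $\beta\Norm{\vx-\vx_\star}$. The assertions follow from $\Norm{\vx-\vx_\star}\ge\tau$ and $\beta\le2$.

\paragraph{The proof of statement (b).}
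The gradient of $F_i$ has Lipschitz constant at most
\[
\frac\tau{\delta^2}+\frac{10}\delta=\frac\lambda4+5\sqrt{\frac\lambda\tau}\le\frac\lambda2 .
\]
Comparing $(\vy,z)$ with $(\vy,z_0)$ and using (a) gives the bound on the gradient.

\paragraph{The proof of statement (c).}
Lemma~\ref{lem:local} gives $\inf F\ge-\tau/\Gamma$ and $F(\vzero,z)\le\tau(\Gamma-1)/\Gamma+\beta(z_0+\tau+|z|)$. It remains to use $\beta(z_0+\tau)=z_0+2\tau$ and $\beta\le2$.

\paragraph{The proof of statement (d).}
Let $\vx':=(\vx-\vx_\star)/\delta$. If $\vx'$ satisfied (ii) in Lemma~\ref{lem:local}(c), the derivative of $F$ at $\vx$ in the direction $\vx'/\Norm{\vx'}$ would be at least $\beta>1$. Hence $\vx'$ satisfies (i). Since $\frac{\tau}{\Gamma\delta}\Norm{\nabla H(\vx')}\le1+\beta\le3$, we obtain
\[
\Norm{\nabla h(\vy/\delta)}\le\frac{9\Gamma\delta}\tau=\frac{18\Gamma}{\sqrt{\lambda\tau}} .\qedhere
\]
\end{proof}

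\subsection{The Proof of Lemma \ref{lem:tilt}}
\begin{proof}
The bounds for $z\le z_0$ follow from Lemma~\ref{lem:funnel}(a). For $z\ge z_0$, Lemma~\ref{lem:funnel}(b) and \eqref{eq:w} give $\Norm{\nabla^2g}\le\lambda/2+|s|\lambda/2\le|s|\lambda$ and
\[
|\partial_zg|\ge|s|v(z_0)+\frac{|s|\lambda}2(z-z_0)-2-\frac\lambda2(z-z_0)\ge|s|v(z_0)-2 .\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma \ref{lem:reduction}}
\begin{proof}
Choose $s_1,\dots,s_n\in\{1,-1,-2\}$ with sum zero, using pairs $(1,-1)$ and, for odd $n$, one triple $(1,1,-2)$. For parameters $v_0\ge0$, $\mu>0$ and $z_0\ge0$ to be specified, let
\[
\tau:=1,\qquad\lambda:=\kappa\mu2^{z_0},\qquad v(z):=v_0+\mu(2^{z_+}-1)\quad\text{for }z\le z_0 .
\]
Suppose that $\lambda\ge400$ and
\begin{equation}\label{eq:slack}
L_0+s(v_0-\mu)\ge5\qquad\text{for }s\in\{1,2\} .
\end{equation}
Since $3\kappa>2$, for $z\le z_0$ we then have
\[
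\kappa\big(L_0+|s_i|v(z)-2\big)\ge2+|s_i|\kappa\mu2^{z_+} .
\]
The right-hand side is at least $2+|s_i|v'(z)$ for $z<z_0$, and it is at least $|s_i|\lambda$ at $z=z_0$. By Lemma~\ref{lem:tilt}, the functions $g_i:=F_i+s_iw$ satisfy
\begin{equation}\label{eq:gi}
\Norm{\nabla^2g_i}\le\kappa\big(L_0+|\partial_zg_i|\big).
\end{equation}
Their average is $F$. In both cases below, the requirements $z_0\ge0$ and $\lambda\ge400$ hold once $K_1$ is large enough.

\paragraph{The case of $L_0+\sigma\ge20$.}
Take $v_0:=\sigma/2$, $\mu:=(L_0+\sigma)/8$, $z_0:=K-3$ and $f_i:=g_i$.
The left-hand side of \eqref{eq:slack} is at least $3(L_0+\sigma)/8>5$, so each $f_i$ is $\ell_\star$-smooth.
By Lemma~\ref{lem:funnel}(c), the initial gap is at most $K$. By Lemma~\ref{lem:funnel}(a), we have $\Norm{\nabla f_i(\vzero)-\nabla f(\vzero)}=|s_i|v_0\le\sigma$.
Finally, $\mu\ge M/9$, so $\lambda=\Omega(N)$.

\paragraph{The case of $L_0+\sigma<20$.}
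Take $v_0:=7$ and $\mu:=1$, so that \eqref{eq:slack} holds for every $L_0\ge0$. For a numerical constant $D>2$ chosen below, let
\[
z_0:=K-3-2D-D^2/2,\qquad\vx_\circ:=(\vzero,-D),\qquad\psi(\vx):=7\chi(\Norm{\vx-\vx_\circ})(y_1+z+D).
\]
The function $\psi$ is smooth and vanishes outside the ball of radius $2$ around $\vx_\circ$. Its gradient and Hessian are bounded by a numerical constant $C'$ that does not depend on $D$. We define
\[
\tilde f_i(\vx):=g_i(\vx)+\tfrac12z_-^2+s_i\big(7y_1-\psi(\vx)\big)
\]
and verify $\ell_\star$-smoothness in three regions.
\begin{enumerate}[leftmargin=0.65cm]
\item For $z>0$, the functions $\tilde f_i$ and $g_i$ have the same Hessian and the same $z$-derivative, so \eqref{eq:gi} applies.
\item For $z<0$ outside the ball, we have $\|\nabla^2\tilde f_i\|\le3$ and $|\partial_{y_1}\tilde f_i|\ge7-2=5$. This suffices because $5\kappa>3$.
\item Inside the ball, we have $\|\nabla^2\tilde f_i\|\le3+2C'$. Since $\partial_zF_i<0$, we also have $-\partial_z\tilde f_i\ge(D-2)-14-2C'$. We choose $D$ so that $\kappa(D-16-2C')\ge3+2C'$.
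\end{enumerate}
The gradient of $w(z)+7y_1-\psi(\vx)$ vanishes at $\vx_\circ$, so all the vectors $\nabla\tilde f_i(\vx_\circ)$ are equal.
The average is $\tilde f=F+z_-^2/2$, and Lemma~\ref{lem:funnel}(c) gives
\[
\tilde f(\vx_\circ)-\inf\tilde f\le z_0+3+2D+D^2/2=K .
\]
For $z<0$, both $F$ and $z_-^2/2$ have negative $z$-derivatives, so $\|\nabla\tilde f\|\ge\Norm{\nabla F}=\beta>1$. For $z\ge0$, we have $\nabla\tilde f=\nabla F$. Thus every $1$-stationary point of $\tilde f$ is a $1$-stationary point of $F$.
We set $f_i(\vx):=\tilde f_i(\vx+\vx_\circ)$, which does not move the coordinate $\vy$. Since $M<21$ and $z_0=K-\fO(1)$, we again have $\lambda=\Omega(N)$.

\medskip
In both cases, statement (a) holds, and Lemma~\ref{lem:gronwall}(a) shows that the tuple belongs to $\fF(L_0,1,K,\sigma,p,n)$.
The value and gradient of $f_i$ at $(\vy,z)$ depend on the input only through $h_i(\vy/\delta)$ and $\nabla h_i(\vy/\delta)$, which proves (b).
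Statement (c) follows from Lemma~\ref{lem:funnel}(d) with the map $(\vy,z)\mapsto\vy/\delta$.
\end{proof}

\section{The Proofs for Results in Section \ref{sec:lower}}

\subsection{The Proof of Lemma \ref{lem:base}}
\begin{proof}
Suppose that $T$ calls suffice. Let $m\le n$, and let $\tilde h_1,\dots,\tilde h_m$ be $1$-smooth functions whose average $\tilde h$ has initial gap at most $1$. We query all of them at the origin.
Put $k:=\lfloor n/m\rfloor$ and $\nu:=n/(2km)\le1$. Form an $n$-tuple that contains $k$ copies of
\[
\nu\big(\tilde h_j(\vy)-\tilde h_j(\vzero)-\langle\nabla\tilde h_j(\vzero),\vy\rangle\big)+\tfrac12\langle\nabla\tilde h(\vzero),\vy\rangle
\]
for each $j$, and whose other members equal $\frac12\langle\nabla\tilde h(\vzero),\vy\rangle$. This tuple lies in $\fH(n,d)$, and its average is $(\tilde h-\tilde h(\vzero))/2$. Hence $T+m$ calls find a $2\gamma$-stationary point of $\tilde h$ with probability $2/3$.

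With $m=1$, Lemma~\ref{lem:known}(a) gives $T=\Omega(\gamma^{-2})$ when $\gamma_0$ is small. This settles the case $n<n_0$.

Now let $n\ge n_0$, and fix an integer $R$ with $3^{-R}\le p_0/2$. We repeat the procedure $R$ times and check each output with $m$ calls. For $n_0\le m\le n$, Lemma~\ref{lem:known}(b) gives
\[
R(T+2m)\ge c_1\sqrt m\,\gamma^{-2}
\]
with a numerical constant $c_1>0$. Take $m:=\min\{n,\lfloor(c_1/(4R))^2\gamma^{-4}\rfloor\}$, which is at least $n_0$ when $\gamma_0$ is small. Then $2Rm\le c_1\sqrt m\,\gamma^{-2}/2$, and so $T\ge c_1\sqrt m\,\gamma^{-2}/(2R)$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:rare}}
\begin{proof}
Let $k:=\lceil n/B'\rceil$ and $q:=k/n$. Then
\begin{equation}\label{eq:q}
\frac1{B'}\le q\le\frac{2}{\min\{n,B'\}}\le2^{-K}\le\frac12 .
\end{equation}
Put $z_0:=K-3$ and $\beta:=1+1/K$. For $\xi\in\{0,1\}$, define functions $w$ and $\varphi_\xi$ on $\BR$ that vanish at $0$ by
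\[
w'(z)=V(z)+4q,\qquad V(z):=12\cdot2^{\min\{z-z_0,0\}},\qquad\varphi_\xi'(z)=4\min\{1,(z-z_0-\xi)_+\}.
\]
For a set $I\subseteq\{1,\dots,n\}$ of size $k$, we let
\[
f_i(z):=-\beta z-w(z)+\frac{\mathbf 1\{i\in I\}}{q}\big(w(z)+\varphi_\xi(z)\big).
\]
The average is $f(z)=-\beta z+\varphi_\xi(z)$.

\paragraph{Smoothness.}
For $i\notin I$, we have $|f_i''|\le\kappa V\le\kappa|f_i'|$. For $i\in I$, the inequalities $4(1-q)\ge2\ge\beta$ give $f_i'\ge(1/q-1)V$. If $z<z_0$, then $f_i''=\kappa(1/q-1)V\le\kappa f_i'$. If $z>z_0$, then $|f_i''|\le4/q\le6\kappa/q\le\kappa f_i'$. Thus all components are $\ell_\star$-smooth.

\paragraph{The initial moment.}
By \eqref{eq:q}, we have $w'(0)=96\cdot2^{-K}+4q\le100\cdot2^{-K}$. The deviation $|f_i'(0)-f'(0)|$ equals $w'(0)$ for $i\notin I$ and is at most $w'(0)/q$ for $i\in I$. Therefore
\[
\frac1n\sum_{i=1}^n|f_i'(0)-f'(0)|^p\le2q^{1-p}w'(0)^p\le(B')^{p-1}\big(200\cdot2^{-K}\big)^p=\sigma^p .
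\]

\paragraph{The stationary points and the gap.}
We have $f'=-\beta<-1$ for $z\le z_0+\xi$, and $f'=4-\beta>1$ for $z\ge z_0+\xi+1$. All $1$-stationary points lie in the open interval $(z_0+\xi,z_0+\xi+1)$, and these two intervals are disjoint. Since $\varphi_\xi\ge0$, the initial gap is at most $\beta(z_0+2)\le K$.

\paragraph{The number of calls.}
Draw $I$ and $\xi$ uniformly and independently. Consider the run of a $T$-call algorithm in which every call is answered with the function $-\beta z-w(z)$. This run is independent of $(I,\xi)$. It queries an index in $I$ with probability at most $Tq$, and its output lies in the correct interval with probability at most $1/2$. The true run coincides with it unless it queries an index in $I$. Hence $2/3\le1/2+Tq$, and \eqref{eq:q} gives $T\ge\min\{n,B'\}/12$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:lower}}
\begin{proof}
Choose $K_0\ge\max\{K_1,3\}$ with $C_12^{-K_0/2}\le\gamma_0$, and let $\gamma:=C_1/\sqrt N\le\gamma_0$. By Lemma~\ref{lem:reduction}, an algorithm for our class finds $\gamma$-stationary points on $\bigcup_d\fH(n,d)$ with the same number of calls and the same success probability. Lemma~\ref{lem:base} gives
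\[
\fT_\epsilon=\Omega\big(N\min\{\sqrt n,N\}\big).
\]
If $\min\{n,B'\}\ge2^{K+1}$, then Lemma~\ref{lem:rare} also gives $\fT_\epsilon\ge200^{-r}\min\{n,B\}/12$. Otherwise $\min\{n,B\}\le2\cdot200^rN$, and the first bound already covers this term.
\end{proof}

\section{The Proofs for Results in Section \ref{sec:upper}}

We write $j(t)$ for the stage of iteration $t$. We let $\ve_t:=\vg_t-\nabla f(\vx_t)$, evaluated after the reset if there is one, and define
\[
E:=\sum_t\frac{\Norm{\ve_t}}{m_{j(t)}},
\]
where the sum runs over the steps actually taken. Whenever $J\ge1$, the schedule \eqref{eq:schedule} satisfies $m_j\le4\cdot2^JW\cdot2^{(j-J)/2}$, and hence
\begin{equation}\label{eq:schedule-bounds}
\sum_{j=1}^J\eta_j\le2,\qquad J\le K+32,\qquad S\le14\cdot2^JW\le14\cdot2^{32}N .
\end{equation}

\subsection{Some Technical Lemmas}

\begin{lemma}\label{lem:descent}
Suppose that $\Norm{\ve_0}\le1$. Under either option, the following statements hold.
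\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item We have $\frac1n\sum_i\omega_i\le W$, and every step satisfies $\Norm{\nabla f_i(\vx_{t+1})-\nabla f_i(\vx_t)}\le\eta_{j(t)}\omega_i/W$.
\item We have $J\ge1$. If the algorithm takes all $S$ steps, then $E\ge12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality and \eqref{eq:initial} give $\frac1n\sum_i\zeta_i\le\sigma$, so $\frac1n\sum_i\omega_i\le W$. The assumption on $\ve_0$ gives $L_0+\Norm{\nabla f_i(\vzero)}\le\omega_i$. In stage $j$ we have $\Norm{\vx_t}\le j$, so Lemma~\ref{lem:gronwall}(b) implies
\begin{equation}\label{eq:local-lip}
\Norm{\nabla f_i(\vx)-\nabla f_i(\vx_t)}\le2^j\omega_i\Norm{\vx-\vx_t}\qquad\text{for }\Norm{\vx-\vx_t}\le1 .
\end{equation}
Statement (a) follows from $2^j/m_j\le\eta_j/W$.

For (b), we first examine the case of a large initial gradient. If $W\ge4M$, then $\Norm{\nabla f(\vzero)}\ge W-M-1\ge W/2$. Also, $\Norm{\nabla f(\vx)-\nabla f(\vzero)}\le W/4$ for $\Norm\vx\le1/4$. Thus
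\begin{equation}\label{eq:steep}
\Norm{\nabla f(\vx)}\ge W/4\ge1\qquad\text{for }\Norm\vx\le1/4 .
\end{equation}
Moreover, moving a distance $1/4$ along $-\nabla f(\vzero)$ decreases $f$ by at least $W/16$, so $W\le16K$.
In all cases we conclude that $W/M\le\max\{4,16K\}\le2^{K+4}$, which gives $J\ge27$.

A step in stage $j$ is taken only if $\Norm{\vg_t}>1-\eta_j$. Hence $\Norm{\vg_t}\ge\max\{1,\Norm{\nabla f(\vx_t)}\}-\eta_j-\Norm{\ve_t}$. By \eqref{eq:local-lip},
\[
f(\vx_t)-f(\vx_{t+1})\ge\frac{\Norm{\vg_t}-\Norm{\ve_t}}{m_j}-\frac{2^jW}{2m_j^2}
\ge\frac1{m_j}\left(\max\{1,\Norm{\nabla f(\vx_t)}\}-\frac32\eta_j-2\Norm{\ve_t}\right).
\]
If all steps are taken, summing this inequality yields
\[
K\ge\Sigma-3-2E,\qquad\text{where}\quad\Sigma:=\sum_{t=0}^{S-1}\frac{\max\{1,\Norm{\nabla f(\vx_t)}\}}{m_{j(t)}}\ge J .
\]
We claim that $\Sigma\ge J+\log_2(W/M)-4$. This is clear if $W<4M$. Otherwise, the steps with $t\le m_1/4$ start in the ball of radius $1/4$ and have total length at least $1/4$. By \eqref{eq:steep},
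\[
\Sigma\ge J+\frac W{16}-\frac14\ge J+\log_2\frac W{16},
\]
where we used $u-1/4\ge\log_2u$ for $u>0$. The claim follows since $M\ge1$.
By the definition of $J$, we get $\Sigma\ge K+27$, and hence $2E\ge24$.
\end{proof}

\begin{lemma}\label{lem:martingale}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item For a fixed vector $\vu$, a centered random vector $X$ and $p\in(1,2]$, we have $\BE\Norm{\vu+X}^p\le\Norm\vu^p+2\BE\Norm X^p$.
\item Let $\Psi_0=0,\Psi_1,\dots,\Psi_{S-1}$ be a nonnegative adapted process whose conditional expected increments are at most $a\ge0$. Then $\BP(\max_t\Psi_t\ge u)\le Sa/u$ for $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $\Norm\cdot^p$ is $(p-1)$-H\"older with constant $2^{2-p}p$ \citep{rodomanov2020}. Hence $\Norm{\vu+X}^p$ exceeds its linearization at $\vu$ by at most $2^{2-p}\Norm X^p$, and taking expectations gives (a).
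Statement (b) is Ville's maximal inequality for the nonnegative supermartingale $\Psi_t+(S-t)a$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:upper}}
\begin{proof}
We treat the two options separately.

\paragraph{The proof of statement (a).}
Here $\ve_0=\vzero$ and the schedule is deterministic. Any point returned inside the loop has been verified to be $1$-stationary.
By Lemma~\ref{lem:descent}(a), each summand in the update of $\vg_t$ has norm at most $\eta_{j(t)}$. Its conditional mean is $\nabla f(\vx_{t+1})-\nabla f(\vx_t)$.
Let $\Psi_t^-$ and $\Psi_t$ be the values of $\Norm{\vg_t-\nabla f(\vx_t)}^2/\eta_{j(t)}^2$ before and after the possible reset, and set both to zero after termination. Since $\eta_{j(t)}$ is nondecreasing,
\begin{equation}\label{eq:potential}
\BE[\Psi_{t+1}^-]\le\BE[\Psi_t]+\frac1b\qquad\text{and}\qquad\Psi_t\le\Psi_t^- .
\end{equation}
A reset occurs every $b$ steps, so $\BE[\Psi_t]\le1$ for all $t$. It follows that $\BE[E]\le\sum_j\eta_j\le2$. By Lemma~\ref{lem:descent}(b) and Markov's inequality, the algorithm takes all $S$ steps with probability at most $1/6$.

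It remains to count the unscheduled resets that do not end the run. Before such a reset, $\Norm{\vg_t}\le1-\eta_{j(t)}$ although $\Norm{\nabla f(\vx_t)}>1$. Hence $\Psi_t^--\Psi_t\ge1$. By \eqref{eq:potential}, their expected number is at most $\sum_t\BE[\Psi_t^--\Psi_t]\le S/b$.
The expected number of calls is therefore at most
\[
3n+\frac{2nS}b+2bS=\fO(n+\sqrt nN),
\]
where we used \eqref{eq:schedule-bounds}. The number of calls exceeds six times this bound with probability at most $1/6$. This proves (a).

\paragraph{The proof of statement (b).}
Applying Lemma~\ref{lem:martingale}(a) one sample at a time gives $\BE\Norm{\ve_0}^p\le2\sigma^pb_0^{1-p}$. By Markov's inequality, $\Norm{\ve_0}\le2^{-K-19}$ with probability at least $15/16$. We condition on a value of $\vg_0$ with this property. The schedule is then deterministic. Since $J\le K+32$, we have $\eta_1\ge2^{-K-17}$, so $\Norm{\ve_0}\le\eta_1/3$.

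For a uniform index $i$, split $X:=\nabla f_i(\vx_{t+1})-\nabla f_i(\vx_t)$ into
\[
X':=(1-\zeta_i/\omega_i)X\qquad\text{and}\qquad X'':=(\zeta_i/\omega_i)X .
\]
Lemma~\ref{lem:descent}(a) gives $\Norm{X'}\le\eta_{j(t)}$ and $\Norm{X''}\le\eta_{j(t)}\zeta_i/W$. The conditional $p$th central moment of $X''$ is thus at most $(2\eta_{j(t)}\sigma/W)^p$.
Accordingly, we write $\ve_t=\ve_0+\ve_t'+\ve_t''$. Here $\ve_t'$ and $\ve_t''$ are the martingales that accumulate the centered batch averages of $X'$ and $X''$, and they are kept constant after termination.

The process $\Norm{\ve_t'}^2/\eta_{j(t)}^2$ has conditional expected increments at most $1/b$. By Lemma~\ref{lem:martingale}(a), those of $\Norm{\ve_t''}^p/\eta_{j(t)}^p$ are at most $2b^{1-p}(2\sigma/W)^p$. Lemma~\ref{lem:martingale}(b) and the choice of $b$ give
\[
\BP\left(\exists t:\Norm{\ve_t'}>\frac{\eta_{j(t)}}3\right)\le\frac{9S}b\le\frac1{10}
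\quad\text{and}\quad
\BP\left(\exists t:\Norm{\ve_t''}>\frac{\eta_{j(t)}}3\right)\le\frac{2(6S\sigma/W)^p}{(Sb)^{p-1}}\le\frac1{10}.
\]
With probability at least $1-1/16-1/5>2/3$, we therefore have $\Norm{\ve_t}\le\eta_{j(t)}$ throughout the run. On this event $E\le2$, so Lemma~\ref{lem:descent}(b) shows that the algorithm returns inside the loop. The returned point satisfies $\Norm{\nabla f(\vx_t)}\le\Norm{\vg_t}+\Norm{\ve_t}\le1$.

Finally, \eqref{eq:schedule-bounds} gives $S\sigma/W\le14\cdot2^{K+32}\sigma$ on every run that enters the loop. The number of calls is thus always at most
\[
b_0+2bS\le b_0+182S^2+2(120S\sigma/W)^r=\fO(N^2+B).\qedhere
\]
\end{proof}

\subsection{The Proof of Corollary \ref{cor:tight}}
\begin{proof}
We stop Algorithm~\ref{alg:main} when it reaches the budget in Theorem~\ref{thm:upper}. If $n\le N^2$, Option I costs $\fO(\sqrt nN)$. If $n>N^2$, Option I costs $\fO(n)$ and Option II costs $\fO(N^2+B)$, so the cheaper one costs $\fO(N^2+\min\{n,B\})$. Both cases match Theorem~\ref{thm:lower}.

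For the second assertion, apply the first with the parameters $(L_0/\kappa,L_1/\kappa)$. This leaves $M$ unchanged and replaces $2^K$ by $2^{K/\kappa}=\mathrm e^K$. After normalization, $\ell$-smoothness with $\ell(u)=L_0+L_1u$ becomes $\ell_\star$-smoothness. The upper bound applies by Lemma~\ref{lem:gronwall}(a). The lower bound applies because the components in Lemmas~\ref{lem:reduction} and~\ref{lem:rare} are $\ell_\star$-smooth.
\end{proof}

\section{The Proof of the Result in Section \ref{sec:ell}}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Dividing the components by $\epsilon$ replaces $(\ell,G,\Delta,\epsilon)$ by $(\ell(\epsilon\,\cdot)/\epsilon,G/\epsilon,\Delta/\epsilon,1)$ and leaves both claims unchanged. We may therefore assume $\epsilon=1$.

\paragraph{The upper bound.}
Suppose that $\lambda:=\lambda_G(2\Delta)$ is finite. For a unit vector $\vu$, the function $\phi(t):=\Norm{\nabla f_i(t\vu)}$ satisfies $\phi(0)\le G$ and $\phi'\le\ell(\phi)$. Hence $\int_G^{\phi(t)}\mathrm du/\ell(u)\le t$, which means $\phi(t)\le u_G(t)$ for $t\le2\Delta$. Thus $\nabla f$ is $\lambda$-Lipschitz on the ball of radius $2\Delta$.

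Run normalized gradient descent for $S:=\lceil2\lambda\Delta\rceil$ steps of length $2\Delta/S\le1/\lambda$. The iterates stay in this ball. A step from a point with $\Norm{\nabla f}>1$ decreases $f$ by more than $\Delta/S$, so one of the first $S$ iterates is $1$-stationary. This takes at most $2S\le2+4\lambda\Delta$ calls.

\paragraph{The lower bound.}
For small $c$, the assumption ensures that $G\ge8$ and that $\ell(G/2)\Delta$ exceeds any prescribed numerical constant. Fix $0<s<\min\{\Delta/4,s_{G/2}\}$ and an input in $\fH(2,d)$. We use the construction of Section~\ref{sec:construction} with
\[
z_0:=\frac\Delta2,\qquad\tau:=\frac\Delta6,\qquad\lambda:=\lambda_{G/2}(s),\qquad v(z):=2+u_{G/2}\left(\frac{sz_+}{z_0}\right)\quad\text{for }z\le z_0,
\]
and we set $f_1:=F_1+w$ and $f_2:=F_2-w$. Since $\lambda\tau\ge\ell(G/2)\Delta/6$, we may assume that $\lambda\tau\ge400$ and $\gamma:=18\Gamma/\sqrt{\lambda\tau}\le\gamma_0$.

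As $s/z_0\le1/2$, for $z<z_0$ we have
\[
v'(z)+\frac2\tau\le\frac12\ell(v(z)-2)+\frac{12}\Delta\le\ell(v(z)-2).
\]
Moreover, $\lambda=\ell(v(z_0)-2)$. By Lemma~\ref{lem:tilt} and the monotonicity of $\ell$, both components are $\ell$-smooth. Their initial gradients have norm at most $2+v(0)=4+G/2\le G$. Their average is $F$, whose initial gap is at most $z_0+3\tau=\Delta$.

A call to $f_i$ is answered with one call to $h_i$. Lemma~\ref{lem:funnel}(d) and Lemma~\ref{lem:base} therefore give
\[
\fT_1(\ell,G,\Delta)=\Omega(\gamma^{-2})=\Omega\big(\lambda_{G/2}(s)\,\Delta\big).
\]
We now let $s$ increase to $\min\{\Delta/4,s_{G/2}\}$. If $\Delta/4<s_{G/2}$, the claim follows by continuity. Otherwise $s_{G/2}$ is finite, which forces $\ell$ to be unbounded. Then $u_{G/2}(s)\to\infty$ and $\lambda_{G/2}(s)\to\infty$, so the complexity is infinite.

\paragraph{The criterion.}
The times $s_G$ and $s_{G/2}$ are infinite exactly when $\int_1^\infty\mathrm du/\ell(u)=\infty$. In that case the upper bound is finite for every $\epsilon$. Otherwise, the lower bound is infinite for all sufficiently small $\epsilon$.
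\end{proof}

\end{document}
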